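# Inverse stochastic optimal controls with unknown dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the weight of a quadratic control penalty in a finite horizon problem can be recovered from the law of the optimal state and control when the drift and the diffusion coefficient are unknown. Competing models need only be time-homogeneous and satisfy continuity, Lipschitz and growth conditions. If there is no terminal cost, the optimal control is nonzero, and the state distributions at different times are equivalent, we give the weight by an explicit formula. For smooth, uniformly elliptic systems with fully actuated drift and a coercive, nondegenerate terminal cost, we show that the weight is identifiable if and only if the optimal feedback depends on time. The exception disappears if competing models have uncontrolled diffusion and a drift differentiable in the control. We also give conditions for Lipschitz stability and for recovering the state costs, and we treat the linear quadratic class. For smooth, uniformly elliptic problems with controlled drift, nonzero optimal control and no terminal cost, a regression estimator based on $N$ finely sampled trajectories has error of order $N^{-1/2}$.

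## 1 Introduction

In inverse optimal control one sees how a system is steered and looks for the criterion being minimized. The subject goes back to Kalman [6]. Ng and Russell [13] pose it for Markov decision processes, Cao, Cohen and Szpruch [2] study identifiability under entropy regularization, and Dvijotham and Todorov [5] treat linearly solvable models. For general diffusions, Nakano [9] considers the criterion
$$
\mathbb E\Big[g(X(T))+\int_0^T\big(f(X(t))+\theta|u(t)|^2\big)dt\Big],
$$
allowing also time-dependent data. He proves that an optimal control taking nonzero interior values determines $\theta$, and that $\theta$ depends continuously on it. His later papers [10, 11] develop a duality theory for larger classes of costs. In all three, the drift $b$ and the diffusion coefficient $\sigma$ are known.

Unknown dynamics have been studied mostly for linear systems. Qu, He and Duan [15] replace the model by persistently exciting input–output data. The closest work to ours is that of Yu and Ni [17] on deterministic linear quadratic problems. They recover the system matrices when the optimal gain varies in every input direction, and then the cost matrices under an injectivity condition. The idea that a finite horizon supplies useful variation is found there, in the discrete-time papers cited there, and in the work of An, Hu and Xiao [1] on dynamic discrete choice.

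Here we ask whether $b$ and $\sigma$ are needed at all in the problem of [9]. One would expect so. The first-order condition compares $2\theta u$ with derivatives of the coefficients in $u$, while an optimal feedback $\alpha$ shows the coefficients only at the points $(x,\alpha(t,x))$. With two or more inputs, these points typically form a null set, so nonlinear dynamics cannot be identified first.

Our first aim is to show that time-homogeneity can replace knowledge of the dynamics. Suppose that $g=0$ and that the laws of the optimal state $X^*(t)$, $0<t<T$, are equivalent. Then for $0<\tau<T$ and almost every observed state $x$,
$$
\theta\,\mathbb E\Big[\int_\tau^T|u^*|^2dt\,\Big|\,X^*(\tau)=x\Big]
=\int_\tau^T\Big(\mathbb E[f(X^*(T))\,|\,X^*(t)=x]-\mathbb E[f(X^*(t))\,|\,X^*(\tau)=x]\Big)dt .
$$
The control set may be finite and the diffusion may be controlled (Theorem 3.3).

With a terminal cost, we assume that the observed system is smooth and uniformly elliptic with controlled drift. If it is fully actuated and $g$ is coercive and nondegenerate, then $\theta$ is identifiable exactly when the feedback depends on time (Theorems 3.7 and 3.8). The proof uses Sard's theorem. In the identifiable case we obtain Lipschitz stability under an a priori bound (Theorem 3.12). Under full actuation, coercivity of $f$ and a condition on critical points, $f/\theta$ and $g/\theta$ are themselves determined up to constants (Theorem 3.11). Within the linear quadratic class, a nonzero control and nondegenerate second moments determine $\theta$, even if the gain is constant (Theorem 3.14).

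Our second aim is to estimate $\theta$ from $N$ sampled trajectories. The method of [9] evaluates the value function of a known model at each trial value of $\theta$. For smooth, uniformly elliptic problems with controlled drift and $g=0$, we use only regressions, and we prove the rate $N^{-1/2}$ in every fixed dimension.

Section 2 sets up the problem. Section 3 contains the results on uniqueness and stability, Section 4 the estimator, and Section 5 some remaining questions.

## 2 Problem formulation

We write $D$ and $D^2$ for the gradient and the Hessian in $x$, and $|\cdot|$ for the Euclidean norm of a vector or matrix. The class $C_b^\infty$ consists of the smooth functions that are bounded together with all their derivatives. A function is *coercive* if it tends to $+\infty$ as $|x|\to\infty$. The constant $C$ may change between occurrences.

Fix $T>0$ and a closed set $U\subset\mathbb R^k$ containing $0$. Let $\{W(t)\}_{t\ge0}$ be an $m$-dimensional Brownian motion, $X_0$ an independent square integrable random vector in $\mathbb R^d$, and $\{\mathcal F(t)\}$ the augmented filtration they generate. A control is a progressively measurable $U$-valued process with $\mathbb E\int_0^r|u|^2dt<\infty$ for every $r$. The state equation is
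$$
dX(t)=b(X(t),u(t))\,dt+\sigma(X(t),u(t))\,dW(t),\qquad X(0)=X_0. \tag{2.1}
$$
Unless stated otherwise, every problem satisfies the following.

**Assumption 2.1.**

(i) The functions $b,\sigma$ are continuous, and for some $L>0$,
$$
|b(x,u)|\le L(1+|x|+|u|),\qquad |\sigma(x,u)|\le L(1+|x|),
$$
$$
|b(x,u)-b(y,u)|+|\sigma(x,u)-\sigma(y,u)|\le L(1+|u|)|x-y|.
$$

(ii) The function $f:\mathbb R^d\to\mathbb R$ is Lipschitz, and $g\in C^2(\mathbb R^d)$ has bounded first and second derivatives.

Then (2.1) has a unique solution, which is continuous in probability with respect to the initial point (see [14, Chapter 3]). For $r\le T+1$,
$$
\mathbb E\sup_{t\le r}|X(t)|^2\le C\Big(1+\mathbb E|X_0|^2+\mathbb E\int_0^r|u|^2dt\Big). \tag{2.2}
$$

**Problem $(\mathcal C)$.** Given $\theta>0$, minimize over all controls
$$
J[u]=\mathbb E\Big[g(X(T))+\int_0^T\big(f(X(t))+\theta|u(t)|^2\big)dt\Big].
$$

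We observe the law of one optimal pair $(X^*,u^*)$ of $(\mathcal C)$. Let $(\mathcal C')$ be another problem with the same $T,U,d$ and with data $b',\sigma',f',g',\theta'$. It may have its own probability space and its own $m$. We call it *compatible* if it has an optimal pair $(X',u')$ with the observed law. We call $\theta$ *identifiable* if $\theta'=\theta$ for every compatible problem with $f'=f$ and $g'=g$.

Let $v(r,x)$ be the infimum of the cost with horizon $r\le T+1$ and initial point $x$, and put $V(t,x)=v(T-t,x)$. By (2.2) and comparison with $u=0$, every control whose cost is within $1$ of $v(r,x)$ satisfies
$$
\mathbb E\int_0^r|u|^2dt\le C(1+|x|). \tag{2.3}
$$
The cost of a fixed control is continuous in $(r,x)$. Hence $v$ is the infimum over a countable family of controls, and it is Borel.

We use dynamic programming in the form
$$
v(r,X(t))\le\mathbb E\Big[g(X(t+r))+\int_t^{t+r}\big(f(X)+\theta|u|^2\big)ds\,\Big|\,\mathcal F(t)\Big], \tag{2.4}
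$$
with equality when $u$ is optimal and $r=T-t$. The inequality follows by conditioning on the past (see [3]). For the equality, switch at time $t$ to the first member of the countable family that is $\varepsilon$-optimal at $X^*(t)$. The resulting control is admissible by (2.3), and its cost is at least $J[u^*]$. The equality also gives the conditional form of (2.3) for $u^*$ on $[t,T]$.

## 3 Well-posedness

The observed control is optimal by hypothesis, so the questions are uniqueness and stability. We first show why time-homogeneity is imposed.

**Example 3.1.** Let $U=\mathbb R$, $f(x)=x$, $g=0$, and
$$
dX(t)=2\theta\,(T-t-u(t))\,dt+dW(t).
$$
Integration by parts gives
$$
J[u]=T\,\mathbb EX_0+\theta\,\mathbb E\int_0^T\big\{(u(t)-(T-t))^2+(T-t)^2\big\}dt.
$$
For every $\theta$, the optimal pair is $u^*(t)=T-t$, $X^*=X_0+W$. If time is added as a second state variable, Assumption 2.1 holds and $\theta$ is still not identifiable. In that formulation, no state can occur at two different times.

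Our starting point is the transversality condition for the horizon. For smooth value functions it is classical, and the resulting martingale is a stochastic form of conservation of energy (compare [4]). We need it without smoothness, and we obtain it by an envelope argument in the manner of [8]. Put
$$
\ell(x,u)=b(x,u)\cdot Dg(x)+\tfrac12\operatorname{tr}\big(\sigma\sigma^{\mathsf T}(x,u)D^2g(x)\big)+f(x)+\theta|u|^2,
\qquad n(x)=\min_{u\in U}\ell(x,u).
$$
Every minimizer satisfies $|u|\le C(1+|x|)$. Thus $n$ is continuous and $|n(x)|\le C(1+|x|^2)$.

**Lemma 3.2.** *The function $V(\cdot,x)$ is Lipschitz with constant $C(1+|x|^2)$. For each $t\in(0,T)$,*
$$
\partial_tV(t,X^*(t))=-\mathbb E[n(X^*(T))\,|\,\mathcal F(t)]
$$
*almost surely on the event where the derivative exists.*

*Proof.* By Itô's formula, the right side of (2.4) equals
$$
g(X(t))+\mathbb E\Big[\int_t^{t+r}\ell(X,u)\,ds\,\Big|\,\mathcal F(t)\Big].
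$$
Let $r<r'$. Truncate a nearly optimal control for the horizon $r'$, and extend a nearly optimal control for $r$ by zero. Since $\ell\ge n$ and $\ell(x,0)\le C(1+|x|^2)$, the bounds (2.2) and (2.3) give
$$
|v(r',x)-v(r,x)|\le C(1+|x|^2)(r'-r).
$$

Now let $r=T-t$. Choose a Borel minimizer $\xi(x)$ of $\ell(x,\cdot)$. Continue $u^*$ after $T$ with the value $\xi(X^*(T))$, and continue $X^*$ accordingly. For small $\varepsilon>0$, (2.4) and its equality case yield
$$
v(r+\varepsilon,X^*(t))-v(r,X^*(t))\le\mathbb E\Big[\int_T^{T+\varepsilon}\ell\big(X^*(s),\xi(X^*(T))\big)ds\,\Big|\,\mathcal F(t)\Big],
$$
$$
v(r,X^*(t))-v(r-\varepsilon,X^*(t))\ge\mathbb E\Big[\int_{T-\varepsilon}^{T}n(X^*(s))\,ds\,\Big|\,\mathcal F(t)\Big].
$$
Divide by $\varepsilon$ and let $\varepsilon\to0$ along a sequence. By (2.2) and dominated convergence, both right sides tend almost surely to $\mathbb E[n(X^*(T))|\mathcal F(t)]$. $\square$

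Let $\mu_t$ denote the law of $X^*(t)$. Without a terminal cost, $\theta$ has an explicit expression as soon as these laws overlap.

**Theorem 3.3.** *Let $g=0$ and $\tau\in[0,T)$. Let $\nu$ be a compactly supported probability measure with $\nu\ll\mu_t$ for all $t\in[\tau,T)$, and write*
$$
\langle Y\rangle_t=\int\mathbb E[Y\,|\,X^*(t)=x]\,\nu(dx).
$$
*Then*
$$
\theta\,\Big\langle\int_\tau^T|u^*(t)|^2dt\Big\rangle_\tau
=\int_\tau^T\Big(\big\langle f(X^*(T))\big\rangle_t-\big\langle f(X^*(t))\big\rangle_\tau\Big)dt. \tag{3.1}
$$
*In particular, if the laws $\mu_t$, $0<t<T$, are mutually equivalent, then $\theta$ is identifiable if and only if $\mathbb E\int_0^T|u^*|^2dt>0$.*

*Proof.* Since $g=0$ and $0\in U$, we have $n=f$, whatever $b,\sigma,\theta$ are. Let $\mathcal N$ be the Borel set of points $(t,x)$ at which $\partial_tV$ does not exist, and let $\mathcal N_t$ be its section at time $t$. Conditioning the identity of Lemma 3.2 on $X^*(t)$ gives
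$$
-\partial_tV(t,x)=\mathbb E[f(X^*(T))\,|\,X^*(t)=x]\qquad\text{for $\mu_t$-a.e. }x\notin\mathcal N_t.
$$
By the Lipschitz property and Fubini's theorem, $\nu(\mathcal N_t)=0$ for almost every $t$. For those $t\in(\tau,T)$ the last identity holds $\nu$-a.e. As $V(T,\cdot)=0$, integration gives
$$
\int V(\tau,x)\,\nu(dx)=\int_\tau^T\langle f(X^*(T))\rangle_t\,dt.
$$
By the equality in (2.4), the left side is $\langle\int_\tau^T(f(X^*)+\theta|u^*|^2)dt\rangle_\tau$. Its two parts are finite by the conditional forms of (2.2) and (2.3). This proves (3.1).

Suppose that the laws are equivalent and $u^*$ is nonzero. Take $\tau>0$ small, and let $\nu$ be the normalized restriction of $\mu_\tau$ to a large ball. The coefficient of $\theta$ in (3.1) is then positive. Both this coefficient and the right side depend only on $f$ and the observed law, so $\theta$ is identifiable. If $u^*=0$, it remains optimal when $\theta$ is increased. $\square$

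The laws are equivalent, for instance, when $b$ is bounded and $\sigma$ is a constant invertible matrix, by Girsanov's theorem.

The dynamics need not be determined in this situation. Take $dX=u\,dt+dW$ in the plane, with $f$ smooth and radial and $g=0$. Then $V$ is radial. One may add any smooth, compactly supported drift term that is tangent to circles and vanishes when $u$ is parallel to $x$. This changes neither the Hamilton–Jacobi–Bellman (HJB) equation along $V$ nor the optimal pair.

When $g\ne0$, the function $n$ contains the unknown coefficients. We then impose more on the observed problem $(\mathcal C)$, but not on its competitors.

**Assumption 3.4.**

(i) We have $U=\mathbb R^k$, $Df,Dg\in C_b^\infty$, and $|b(x,u)|\le L(1+|u|)$.

(ii) The coefficient $\sigma=\sigma(x)$ is in $C_b^\infty$, and $a=\sigma\sigma^{\mathsf T}$ is uniformly positive definite.

(iii) The minimum $H(x,p)=\min_u\{b(x,u)\cdot p+\theta|u|^2\}$ is attained at a unique point $\hat u(x,p)$. Both $H$ and $\hat u$ are in $C_b^\infty(\mathbb R^d\times\{|p|\le R\})$ for each $R$.

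We call the problem *fully actuated* if $D_p^2H$ is negative definite everywhere. For $b=b_0(x)+b_1(x)u$ with $b_0,b_1\in C_b^\infty$, condition (iii) holds, and full actuation means that $b_1(x)$ has rank $d$.

Under Assumption 3.4, the HJB equation
$$
\partial_tV+\tfrac12\operatorname{tr}(aD^2V)+H(x,DV)+f=0,\qquad V(T,\cdot)=g, \tag{3.2}
$$
has a solution with $V-g-(T-t)f\in C_b^\infty([0,T]\times\mathbb R^d)$. Indeed, the equation for this difference is uniformly parabolic with zero terminal value. Its nonlinearity is smooth, uniformly in $x$, and grows at most quadratically in the gradient. Such an equation has a bounded solution with bounded Hölder continuous derivatives up to parabolic order two [7, Chapter V, Theorem 8.1], and Schauder estimates give the higher derivatives.

By Itô's formula, any classical solution with bounded gradient is the value function. The unique optimal control is $u^*(t)=\alpha(t,X^*(t))$, where
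$$
\alpha=\hat u(x,DV),\qquad \beta=b(x,\alpha)=D_pH(x,DV)
$$
are the feedback and the closed-loop drift. Both are in $C_b^\infty$. For $t>0$, the state $X^*(t)$ has a smooth positive density $\rho(t,x)$.

Let $\mathcal L=\partial_t+\beta\cdot D+\frac12\operatorname{tr}(aD^2)$. We split the value into state cost and control cost, $V=A+\theta B$, where $B\in C_b^\infty$ and
$$
\mathcal LA=-f,\quad A(T,\cdot)=g,\qquad\qquad \mathcal LB=-|\alpha|^2,\quad B(T,\cdot)=0.
$$
Differentiating (3.2) and the equation for $A$ in time gives
$$
\mathcal L\,\partial_tV=0,\qquad \mathcal L\,\partial_tA=-\partial_t\beta\cdot DA. \tag{3.3}
$$
Put $h=|\alpha(T,\cdot)|^2$ and $\Gamma(x)=-D_p^2H(x,Dg(x))$. At $t=T$ we have
$$
\partial_tV=-n,\qquad \partial_tB=-h,\qquad \partial_tA=-n+\theta h,\qquad \partial_t\beta=\Gamma Dn. \tag{3.4}
$$
Since $\hat u(x,0)=0$, we also have
$$
0\le h\le C|Dg|^2. \tag{3.5}
$$

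The next lemma gives a constraint on a compatible problem that does not involve its dynamics.

**Lemma 3.5.** *Let $(\mathcal C)$ satisfy Assumption 3.4, and let $(\mathcal C')$ be compatible, with $Df',Dg'\in C_b^\infty$. Let $w$ be the smooth solution of linear growth of*
$$
\mathcal Lw=-\Big(\frac{f'}{\theta'}-\frac f\theta\Big),\qquad w(T,\cdot)=\frac{g'}{\theta'}-\frac g\theta.
$$
*Then $\partial_t\beta\cdot Dw=0$ on $[0,T]\times\mathbb R^d$.*

*Proof.* The function $\tilde V=\theta'(V/\theta+w)$ satisfies $\mathcal L\tilde V=-f'-\theta'|\alpha|^2$ and $\tilde V(T,\cdot)=g'$. Therefore
$$
\tilde V(t,X^*(t))=\mathbb E\Big[g'(X^*(T))+\int_t^T\big(f'(X^*)+\theta'|u^*|^2\big)ds\,\Big|\,X^*(t)\Big].
$$
Let $V'$ be the value function of $(\mathcal C')$. By (2.4) and the equality of the laws, $V'(t,\cdot)=\tilde V(t,\cdot)$ almost everywhere for each $t\in(0,T)$. Using rational times and continuity in $t$, we get $V'(\cdot,x)=\tilde V(\cdot,x)$ for all $x$ outside one Lebesgue null set.

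Lemma 3.2, applied to $(\mathcal C')$, now shows that $\partial_t\tilde V(t,X'(t))$, $0<t<T$, is a martingale. It remains one in the filtration of $X'$. Hence $\partial_t\tilde V(t,X^*(t))$ is a martingale in the filtration of $X^*$. Itô's formula and $\rho>0$ give $\mathcal L\partial_t\tilde V=0$, so $\mathcal L\partial_tw=0$ by (3.3). Differentiating the equation for $w$ in time gives $\mathcal L\partial_tw=-\partial_t\beta\cdot Dw$. $\square$

**Lemma 3.6.** *Let $\Gamma$ be a smooth field of symmetric positive definite matrices. Let $\varphi,\psi$ be smooth functions on $\mathbb R^d$ such that $\varphi$ is coercive and $D\psi\cdot\Gamma D\varphi=0$. Then every value of $\psi$ is attained at a critical point of $\varphi$.*

*Proof.* Solve $\dot y=-\Gamma(y)D\varphi(y)$ with $y(0)=x$. Along this curve $\psi$ is constant and $\varphi$ is nonincreasing. The curve stays in a compact set, and $\int_0^\infty D\varphi\cdot\Gamma D\varphi\,ds<\infty$. So it has a limit point $z$ with $D\varphi(z)=0$ and $\psi(z)=\psi(x)$. $\square$

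**Theorem 3.7.** *Let Assumption 3.4 and one of the following conditions hold.*

*(a) $\partial_t|\alpha|^2(T,\cdot)\not\equiv0$.*

*(b) $\alpha(T,\cdot)\equiv0$ and $\alpha\not\equiv0$.*

*(c) The problem is fully actuated, $g$ is coercive, and $\partial_t\alpha\not\equiv0$.*

*Then $\partial_t\beta\cdot DA\not\equiv0$, and $\theta$ is identifiable.*

*Proof.* If $f'=f$ and $g'=g$, then $w=(1/\theta'-1/\theta)A$ in Lemma 3.5. Thus the first assertion implies the second. Suppose, for a contradiction, that
$$
\partial_t\beta\cdot DA\equiv0. \tag{3.6}
$$

Case (a). The function $s\mapsto\beta(s,x)\cdot DV(t,x)+\theta|\alpha(s,x)|^2$ is minimal at $s=t$. Hence $\partial_t\beta\cdot DV+\theta\partial_t|\alpha|^2=0$ for $0<t<T$, and by continuity at $T$. There $DV=DA$, so (3.6) contradicts (a).

Case (b). By (3.3) and (3.6), the bounded function $\partial_tB$ satisfies $\mathcal L\partial_tB=0$. Its terminal value is $-h=0$. So $\partial_tB=0$, whence $B=0$ and $\alpha=0$, contrary to (b).

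Case (c). At $t=T$, (3.6) reads $Dn\cdot\Gamma Dg=0$. By Lemma 3.6, every value of $n$ is attained at a critical point of $g$.

Next differentiate (3.6) in time and use (3.4):
$$
\partial_t^2\beta(T,\cdot)\cdot Dg+\Gamma Dn\cdot(-Dn+\theta Dh)=0.
$$
At a critical point $z$ of $g$, the function $h$ attains its minimum by (3.5), so $Dh(z)=0$. The last display becomes $Dn(z)\cdot\Gamma(z)Dn(z)=0$, which gives $Dn(z)=0$.

Thus every value of $n$ is a critical value. By Sard's theorem [16], the critical values of a $C^\infty$ function on $\mathbb R^d$ form a null set. The range of $n$ is an interval, so $n$ equals a constant $c$. Then $g+c(T-t)$ solves (3.2) and equals $V$. Hence $\alpha=\hat u(x,Dg)$ does not depend on time, contrary to (c). $\square$

Conditions (a) and (b) can be read from the observed feedback and do not require full actuation. We next treat the case left out by (c).

**Theorem 3.8.** *Let Assumption 3.4 hold. Suppose that the problem is fully actuated, $g$ is coercive, and $\alpha$ does not depend on time.*

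*(i) If $g$ is nondegenerate in the sense that $\inf_x(|Dg|^2+|D^2g|^2)>0$, then every $\theta'$ sufficiently close to $\theta$ is the weight of a compatible problem with the same $f$ and $g$.*

*(ii) Let $(\mathcal C')$ be compatible, with the same $f$ and $g$. If $\sigma'$ does not depend on $u$ and $b'$ is differentiable in $u$, then $\theta'=\theta$.*

*Proof.* Step 1. Since $\partial_t\beta=0$, (3.4) shows that $n$ is a constant $c$, so $V=g+c(T-t)$. Put $\tilde V=V+(\theta'-\theta)B$, which satisfies $\mathcal L\tilde V=-f-\theta'h$. Consider any problem with data $b',\sigma',f,g,\theta'$, and write $a'=\sigma'\sigma'^{\mathsf T}$. By Itô's formula, its cost is
$$
J'[u]=\mathbb E\tilde V(0,X_0)+\mathbb E\int_0^T\Psi(t,X(t),u(t))\,dt, \tag{3.7}
$$
where
$$
\Psi=(b'-\beta)\cdot D\tilde V+\tfrac12\operatorname{tr}\big((a'-a)D^2\tilde V\big)+\theta'(|u|^2-h).
$$

Step 2. We prove (i). Let $c_0>0$ be the infimum in the statement, and let $0<\varepsilon\le\sqrt{c_0/2}$. Define
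$$
\zeta=\min\{1,(2-|Dg|/\varepsilon)^+\},\qquad \xi=2\theta\varepsilon^{-2}Dg,\qquad \Xi=8\theta c_0^{-1}\zeta D^2g,
$$
and $\mathcal D=\xi\cdot D+\frac12\operatorname{tr}(\Xi D^2)$. Distinguishing the cases $|Dg|\ge\varepsilon$ and $|Dg|<\varepsilon$, we find $\mathcal Dg\ge2\theta$. Put
$$
\chi(x,u)=\min\{h(x),\,2\|\alpha\|_\infty|u-\alpha(x)|\}.
$$
This function is nonnegative, satisfies $\chi\ge h-|u|^2$, and vanishes at $u=\alpha(x)$.

By (3.5), $\chi|\Xi|\le C\varepsilon^2$. Fix $\varepsilon$ so small that $a+\chi\Xi$ is uniformly positive definite, and set
$$
b'=\beta+\chi\xi,\qquad \sigma'=(a+\chi\Xi)^{1/2}.
$$
These coefficients are bounded and Lipschitz. As $B\in C_b^\infty$, we have $\mathcal D\tilde V\ge2\theta-C|\theta'-\theta|>\theta'$ for $\theta'$ near $\theta$. Then
$$
\Psi=\chi\,\mathcal D\tilde V+\theta'(|u|^2-h)\ge0,
$$
with equality at $u=\alpha(x)$. By (3.7) the feedback $\alpha$ is optimal. Its closed-loop coefficients are $\beta$ and $a$, so it produces the observed law.

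Step 3. We prove (ii). Equality of the laws gives $u'=\alpha(X')$. Comparing drifts and quadratic variations, and using $\rho>0$, we get $b'(x,\alpha(x))=\beta(x)$ and $a'=a$ everywhere. Thus $\Psi(t,x,\alpha(x))=0$, and the optimal cost of $(\mathcal C')$ is $\mathbb E\tilde V(0,X_0)$.

We claim that $\Psi\ge0$. Otherwise $\Psi(\cdot,\cdot,u_0)<0$ on an open ball $O\subset(0,T)\times\mathbb R^d$ for some $u_0$. Follow $\alpha$ until $(t,X(t))$ hits a smaller concentric closed ball, which happens with positive probability. Then use $u_0$ until the exit from $O$, and return to $\alpha$. By (3.7) this lowers the cost, which is impossible.

So $\alpha(x)$ minimizes $\Psi(t,x,\cdot)$. With the Jacobian $E(x)=D_ub'(x,\alpha(x))$, this gives
$$
E^{\mathsf T}\big(Dg+(\theta'-\theta)DB(t,\cdot)\big)=-2\theta'\alpha,\qquad 0\le t\le T.
$$
Suppose that $\theta'\ne\theta$. The value and the time derivative of this identity at $T$ are
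$$
E^{\mathsf T}Dg=-2\theta'\alpha,\qquad E^{\mathsf T}Dh=0. \tag{3.8}
$$

Choose $x_0$ with $p=Dg(x_0)\neq0$. Then $h(x_0)>0$. Indeed, if $\hat u(x_0,p)=0$, the concave function $s\mapsto H(x_0,sp)$ agrees with its linear majorant $s\,b(x_0,0)\cdot p$ at $s=0$ and $s=1$. It is then linear on $[0,1]$, contrary to full actuation.

For $\lambda>0$, let $y$ minimize the coercive function $g+\lambda(h-h(x_0))^2$. Then $Dg(y)$ is a multiple of $Dh(y)$, so $h(y)=0$ by (3.8). Hence $g(x_0)\ge\min g+\lambda h(x_0)^2$, which fails for large $\lambda$. $\square$

Coercivity cannot be removed from Theorem 3.7 (c), and full actuation cannot be removed from Theorem 3.8 (ii). All problems in the next two examples satisfy Assumption 3.4.

**Example 3.9.** Let $d=k=2$, $\sigma=I$, $f=0$, $g(x)=x_1$, and
$$
b(x,u)=\big(2\theta\eta(\eta-u_1),\,u_2\big),\qquad \eta=2+\sin x_2 .
$$
The problem is fully actuated, and
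$$
J[u]=\mathbb EX_1(0)+\theta\,\mathbb E\int_0^T\{(u_1-\eta)^2+\eta^2+u_2^2\}\,dt.
$$
Thus $u_1^*=\eta$, the first coordinate has zero drift, and the optimal pair does not depend on $\theta$. The feedback depends on time, since $\partial_t\alpha_2(T,x)=\eta\cos x_2$.

**Example 3.10.** Let $d=2$, $k=1$, $\sigma=I$, $s_1=(1+x_1^2)^{1/2}$ and $s_2=(1+|x|^2)^{1/2}$. Put
$$
g=2s_2+x_1,\qquad \alpha=\frac{x_2}{s_1s_2},\qquad f=-\tfrac12\Delta g-\alpha^2-s_1^{-2}.
$$
The function $g$ is coercive. For $i=1,2$, take $\theta_i=i$ and the drift $Y_i(x)(u-\alpha(x))$, where
$$
Y_1=\frac{(0,-1)}{s_1},\qquad Y_2=\frac{4(-x_2,x_1)}{s_1s_2}.
$$
Let $V_i=g-\int_0^{T-t}e^{r\Delta/2}(s_i^{-2})\,dr$. The function $V_1-g$ does not depend on $x_2$, and $V_2-g$ is radial. Therefore $Y_i\cdot DV_i=Y_i\cdot Dg=-2\theta_i\alpha$. Using $\alpha^2=s_1^{-2}-s_2^{-2}$, we see that $V_i$ solves (3.2) with minimizer $\alpha$. Both problems have the optimal pair $X^*=X_0+W$, $u^*=\alpha(X^*)$.

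The case of unknown $f$ or $g$ is proposed for future study in [9]. Lemma 3.5 applies even when both are unknown together with the dynamics.

**Theorem 3.11.** *Let Assumption 3.4 hold. Suppose that the problem is fully actuated, $f$ is coercive, and $n$ has at most countably many critical points. Then, for every compatible problem with $Df',Dg'\in C_b^\infty$, the functions $f'/\theta'-f/\theta$ and $g'/\theta'-g/\theta$ are constant.*

When $g=0$ we have $n=f$, so the condition on critical points holds if $f$ is a Morse function.

*Proof.* Call the two differences $\phi$ and $\gamma$. The function $n$ is coercive because $n-f$ is bounded. Lemma 3.5 at $t=T$ gives $D\gamma\cdot\Gamma Dn=0$. By Lemma 3.6, $\gamma$ has countable range, so it is constant.

It follows that $Dw(T,\cdot)=0$ and $\partial_tw(T,\cdot)=-\phi$. Differentiating $\partial_t\beta\cdot Dw=0$ in time at $T$ gives $D\phi\cdot\Gamma Dn=0$. Hence $\phi$ is constant for the same reason. $\square$

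We turn to stability.

**Theorem 3.12.** *Let $(\mathcal C)$ satisfy the hypotheses of Theorem 3.7, and let $\Lambda>0$. Let $(\mathcal C')$ be any problem with the same $f,g$ and with $\theta'\le\Lambda$. Suppose that its value function has a continuous time derivative $q=\partial_tV'$ with*
$$
|q(t,0)|\le\Lambda,\qquad |q(t,x)-q(t,y)|\le\Lambda|x-y|.
$$
*Then, for any optimal pair $(X',u')$ and any coupling of it with $(X^*,u^*)$,*
$$
|\theta'-\theta|\le C\delta,\qquad
\delta^2=\sup_{t\le T}\mathbb E|X'(t)-X^*(t)|^2+\mathbb E\int_0^T|u'-u^*|^2dt,
$$
*where $C$ depends only on $(\mathcal C)$ and $\Lambda$.*

By the regularity stated after (3.2), every problem satisfying Assumption 3.4 meets the a priori bound for some $\Lambda$.

*Proof.* We may assume $\delta\le1$. By Theorem 3.7, there are $\tau<T$ and $\varphi\in C_c^\infty((0,\tau)\times\mathbb R^d)$ with $\iint\varphi\,\partial_t\beta\cdot DA\ne0$. Let $\psi=\mathcal L^*\varphi$, where $\mathcal L^*$ is the formal adjoint, and define
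$$
I(Z)=\iint\psi\,\partial_tZ\,dx\,dt=-\iint\partial_t\psi\,Z\,dx\,dt.
$$
By (3.3), $I(V)=0$ and $I(A)\ne0$. For $\tilde V=A+\theta'B$ we get
$$
I(\tilde V)=(1-\theta'/\theta)\,I(A).
$$
So it suffices to prove $|I(\tilde V)|\le C\delta$.

Write $\approx$ for equality up to an error of at most $C\delta$. For a fixed $\zeta\in C_c^\infty$, the Cauchy–Schwarz inequality gives
$$
\mathbb E[\zeta(t,X^*(t))Y]\approx\mathbb E[\zeta(t,X'(t))Y'] \tag{3.9}
$$
whenever $\mathbb E|Y|^2\le C$ and $\mathbb E|Y-Y'|\le C\delta$. These conditions hold when $Y,Y'$ are the values of $V'(s,\cdot)$ or $q(s,\cdot)$ at $X^*(s),X'(s)$. As $u^*$ is bounded, they also hold for
$$
Y(t)=g(X^*(T))+\int_t^T\big(f(X^*)+\theta'|u^*|^2\big)ds
$$
and the corresponding variable $Y'(t)$ formed from $(X',u')$.

Step 1. Take $\zeta=-\partial_t\psi/\rho$. By (3.9) and the equality in (2.4) for $(\mathcal C')$,
$$
\begin{aligned}
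I(V')&=\mathbb E\int_0^\tau(\zeta V')(t,X^*(t))\,dt\approx\mathbb E\int_0^\tau(\zeta V')(t,X'(t))\,dt\\
&=\mathbb E\int_0^\tau\zeta(t,X'(t))Y'(t)\,dt\approx\mathbb E\int_0^\tau\zeta(t,X^*(t))Y(t)\,dt=I(\tilde V).
\end{aligned}
$$

Step 2. Take $\zeta=\psi/\rho$. By Lemma 3.2, $q(t,X'(t))$ is a martingale. Hence
$$
\begin{aligned}
I(V')&\approx\mathbb E\int_0^\tau(\zeta q)(t,X'(t))\,dt=\mathbb E\int_0^\tau\zeta(t,X'(t))\,q(\tau,X'(\tau))\,dt\\
&\approx\mathbb E\int_0^\tau\zeta(t,X^*(t))\,q(\tau,X^*(\tau))\,dt=\iint\psi Z\,dx\,dt,
\end{aligned}
$$
where $Z(t,x)=\mathbb E[q(\tau,X^*(\tau))\,|\,X^*(t)=x]$. The last integral vanishes because $\mathcal LZ=0$ for $t<\tau$. Together with Step 1, this gives $I(\tilde V)\approx0$. $\square$

Quadratic state costs fall outside Assumption 2.1, so we give a separate argument for them.

**Assumption 3.13.** We have $U=\mathbb R^k$, $f(x)=x^{\mathsf T}Sx$ and $g(x)=x^{\mathsf T}Rx$, with $S,R$ symmetric and positive semidefinite. For $i=1,2$, the problem $(\mathcal C_i)$ has weight $\theta_i>0$ and dynamics $dX=(M_iX+G_iu)\,dt+\sigma_i\,dW$ with constant matrices.

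**Theorem 3.14.** *Let Assumption 3.13 hold, and suppose that the two optimal pairs have the same law. If $u^*$ is nonzero and $\mathbb E[X^*(t)X^*(t)^{\mathsf T}]$ is positive definite for $0<t<T$, then $\theta_1=\theta_2$.*

*Proof.* Let $F_i$ solve the Riccati equation of $(\mathcal C_i)$. By the condition on second moments, the gain $K=G_i^{\mathsf T}F_i/\theta_i$ and the closed-loop matrix $M=M_i-G_iK$ are the same for both problems. The Riccati equations read
$$
\dot F_i+M^{\mathsf T}F_i+F_iM+S+\theta_iK^{\mathsf T}K=0,\qquad F_i(T)=R. \tag{3.10}
$$
Thus $F_i=P+\theta_iQ$, with symmetric matrices $P,Q$ independent of $i$. If $\dot y=My$ and $y(t)=x$, then
$$
x^{\mathsf T}P(t)x=y(T)^{\mathsf T}Ry(T)+\int_t^Ty^{\mathsf T}Sy\,ds.
$$
Suppose that $\theta_1\ne\theta_2$.

Step 1. We show that $K$ is constant. Since $\dot M=-G_i\dot K$,
$$
K(t)^{\mathsf T}\dot K(s)=-\theta_i^{-1}F_i(t)\dot M(s)=-\big(\theta_i^{-1}P(t)+Q(t)\big)\dot M(s),\qquad i=1,2.
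$$
Subtraction gives $P(t)\dot M(s)=0$.

If $P(t)x=0$, then $Sy=0$ on $[t,T]$ and $Ry(T)=0$. By (3.10), $p=F_1y$ then solves $\dot p=-M_1^{\mathsf T}p$ with $p(T)=0$, so $F_1(t)x=0$. Consequently $F_1(t)\dot M(s)=0$ and $K(t)^{\mathsf T}\dot K(s)=0$ for all $s,t$. Differentiating in $t$ at $t=s$ gives $\dot K=0$.

Step 2. Now $G_i^{\mathsf T}\dot F_i(T)=0$, and (3.10) gives $\dot F_1(T)-\dot F_2(T)=(\theta_2-\theta_1)K^{\mathsf T}K$. Multiplying by $G_1^{\mathsf T}$ on the left and $G_2$ on the right, we obtain $(KG_1)^{\mathsf T}KG_2=0$.

From $K=G_i^{\mathsf T}R/\theta_i$ we have
$$
KG_1=\theta_1^{-1}G_1^{\mathsf T}RG_1,\qquad KG_2=\theta_2\theta_1^{-2}G_1^{\mathsf T}RG_1.
$$
So the symmetric matrix $G_1^{\mathsf T}RG_1$ has square zero and therefore vanishes. As $R$ is positive semidefinite, $RG_1=0$. Then $K=0$ and $u^*=0$, a contradiction. $\square$

## 4 Numerical method

Let $g=0$. We use (3.1) with $\tau\in(0,T)$ and with $\nu$ equal to Lebesgue measure on $[0,1]^d$. Suppose that $N$ independent copies $(X^{(j)},u^{(j)})$ of the optimal pair are recorded at the times $t_i=\tau+i(T-\tau)/l$, $i=0,\dots,l$. Integrating a series regression estimate is a known way to reach the parametric rate (see Newey [12]). We give an elementary version suited to our setting.

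Divide $[0,1]^d$ into $\kappa^d$ equal cubes, where $\kappa=\lceil N^{1/(4d)}\rceil$. Let $Y$ be a function of the recorded trajectory, with sample values $Y^{(j)}$. On each cube, fit a polynomial of degree less than $2d$ by least squares to the points $(X^{(j)}(t_i),Y^{(j)})$ whose first component lies in that cube. If the fit is not unique, use the zero polynomial. Let $[Y]_i$ be the integral of the fitted function over $[0,1]^d$. The estimator is
$$
\hat\theta=\frac{\sum_{i=0}^{l-1}\big([f(X^*(T))]_i-[f(X^*(t_i))]_0\big)}{\sum_{i=0}^{l-1}[\,|u^*(t_i)|^2\,]_0},
$$
with $\hat\theta=0$ if the denominator vanishes. It uses neither $b$ nor $\sigma$, and no HJB equation is solved.

**Theorem 4.1.** *Let Assumption 3.4 hold with $g=0$, and suppose that $\mathbb E\int_\tau^T|u^*|^2dt>0$. As $N,l\to\infty$ with $l\le N$,*
$$
\hat\theta-\theta=O_{\mathbb P}\big(N^{-1/2}+l^{-1}\big).
$$

*Proof.* Step 1. Fix $i$ and a cube. Let $e(x)$ be the vector of monomials of degree less than $2d$ in coordinates that map this cube onto $[0,1]^d$, and set $e=0$ outside the cube. Put
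$$
\Sigma=\frac{\kappa^d}{N}\sum_{j=1}^N(ee^{\mathsf T})(X^{(j)}(t_i)).
$$
The density $\rho$ is bounded below on $[\tau,T]\times[0,1]^d$. Hence $\mathbb E\Sigma\ge2cI$, with $c>0$ independent of $N$, $i$ and the cube. The entries of $\kappa^dee^{\mathsf T}$ are bounded by $CN^{1/4}$. By Hoeffding's inequality, $\Sigma\ge cI$ outside an event of probability at most $Ce^{-\sqrt N/C}$.

Let $\Omega_i$ be the event that this bound holds for all cubes at time $t_i$. Since $l\le N$, we have $\mathbb P(\bigcap_i\Omega_i)\to1$. On $\Omega_i$, the normal equations give
$$
[Y]_i=\sum_j\omega_jY^{(j)},\qquad
\omega_j=\frac{\kappa^d}{N}\Big(\int e\,dx\Big)^{\mathsf T}\Sigma^{-1}e(X^{(j)}(t_i)).
$$
Here $e$ and $\Sigma$ refer to the cube containing $X^{(j)}(t_i)$, and $\omega_j=0$ if there is none. The weights depend only on the states at $t_i$ and satisfy $|\omega_j|\le C/N$. They integrate piecewise polynomials of degree less than $2d$ exactly.

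Step 2. Each response used in $\hat\theta$ has the form $Y=\phi(X^*(s))$, where $s\ge t_i$ and $\phi$ is $f$ or $|\alpha(s,\cdot)|^2$. Since $\beta,\sigma\in C_b^\infty$, the regression function $x\mapsto\mathbb E[Y|X^*(t_i)=x]$ has bounded derivatives of order $2d$, and the conditional variance is bounded. Both bounds are uniform in $s$ and $i$.

Condition on the states at $t_i$. On $\Omega_i$, Taylor's formula bounds the bias of $[Y]_i$ by $C\kappa^{-2d}\le CN^{-1/2}$. The variance is at most $C\sum_j\omega_j^2\le C/N$. Therefore
$$
\mathbb E\big[\mathbf 1_{\Omega_i}\big|[Y]_i-\langle Y\rangle_{t_i}\big|\big]\le CN^{-1/2}.
$$

Step 3. The functions $\langle f(X^*(T))\rangle_t$, $\langle f(X^*(t))\rangle_\tau$ and $\langle|u^*(t)|^2\rangle_\tau$ are Lipschitz in $t$. This follows from the backward equation for the first and from Itô's formula for the other two. Their Riemann sums thus have error $O(1/l)$.

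After multiplication by $(T-\tau)/l$, the numerator and the denominator of $\hat\theta$ are within $O_{\mathbb P}(N^{-1/2}+l^{-1})$ of the corresponding terms of (3.1). The limiting denominator is $\int_{[0,1]^d}B(\tau,x)\,dx$. It is positive because the transition density is positive and $\alpha\not\equiv0$ on $[\tau,T]\times\mathbb R^d$. Taking the quotient proves the theorem. $\square$

The exponent does not depend on $d$, although the constants do.

**Example 4.2.** Identity (3.1) can be checked by hand in the scalar test problem of [9], whose running cost is not Lipschitz. There $dX=u\,dt+\frac1{10}dW$, $f(x)=10x^2$ and $g=0$. With $\lambda=\sqrt{10/\theta}$ and $r=T-t$, the feedback is $-\lambda\tanh(\lambda r)x$, and
$$
\mathbb E[f(X^*(T))\,|\,X^*(t)=x]=\frac{10x^2}{\cosh^2(\lambda r)}+\frac{\tanh(\lambda r)}{10\lambda}.
$$
Integrating over $t\in[\tau,T]$ gives
$$
\sqrt{10\theta}\,\tanh(\lambda(T-\tau))\,x^2+\frac{\theta}{100}\log\cosh(\lambda(T-\tau)).
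$$
This is $V(\tau,x)$. Subtracting the expected state cost on $[\tau,T]$ leaves $\theta$ times the expected control energy, as (3.1) asserts.

## 5 Conclusion

For time-homogeneous problems, the control penalty can be determined even when the dynamics cannot. Without a terminal cost, it is obtained by comparing trajectories that visit the same state at different times, provided that the state distributions are equivalent and the control is nonzero. For smooth, uniformly elliptic, fully actuated problems with a coercive, nondegenerate terminal cost, the only obstruction is a time-independent feedback. In that case a competing weight requires a controlled diffusion coefficient or a drift that is not differentiable in the control.

For underactuated nonlinear systems with a terminal cost we have only sufficient conditions, and Example 3.10 shows that further obstructions occur. The estimator covers only $g=0$, and its finite-sample performance has not been tested. Extending it to terminal costs and to noisy observations remains open.
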